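\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}

\begin{document}

\title{A reverse isoperimetric inequality\\ for the holes of parallel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a nonempty compact set in $\R^d$, $d\ge 2$, and let $K$ be a convex body with $C^2$ boundary and with the origin in its interior, for instance the Euclidean ball. As $\rho$ grows from $0$ to $r$, holes of the parallel set $A+\rho K$ appear and disappear, and persistent homology assigns a life span $(s,t)$ to each of them. We show that the sum of $t^{(d+1)/2}(t-s)^{(d-1)/2}$ over the holes of all dimensions is at most $C_K|A+rK|$.

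The power $(d-1)/2$ is optimal for every such $K$. In fact, every nonincreasing sequence with small $\ell^{(d-1)/2}$ norm is dominated by the lifetimes of the cavities of some compact set. The inequality fails when $K$ is a polytope.
\end{abstract}

\vspace{0.5cm}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40; Secondary 55N31, 28A75.

\section{Introduction}

Throughout, $d\ge2$, the set $A\subset\R^d$ is nonempty and compact, and $K$ is a convex body with the origin in its interior. We write $A_{r,K}=A+rK$ for the $(r,K)$-parallel set of $A$, and $A_r$ when $K$ is the Euclidean unit ball $B_2^d$. The volume of a set is denoted by $|\cdot|$. Homology has coefficients in a fixed field.

For $\rho<\rho'$ the inclusion induces maps $H_k(A_{\rho,K})\to H_k(A_{\rho',K})$. They are described by a multiset of intervals $(s,t)$, $0\le s<t\le\infty$, called the \emph{bars} of degree $k$: if $\rho$ and $\rho'$ are not endpoints of bars, the rank of the map is the number of bars containing both, see \cite{CSGO16}. Thus a bar is a $k$-dimensional hole that appears at radius $s$ and is filled at radius $t$. For finite $A$ and $K=B_2^d$ this is the \v Cech barcode of $A$. Let $\mathcal B_r(A,K)$ be the multiset of nonempty intersections of $(0,r)$ with the bars of all degrees.

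In \cite{N21} Nayar, sharpening an inequality of Jog \cite{J20}, proved that the surface area of $A_{r,K}$ relative to $K$ is at most $\frac dr|A_{r,K}|$. We ask whether the volume of a parallel set also controls its topology. It does not bound the number of holes, even in the plane \cite{G26}. The question is therefore how much volume a hole with a given life span must cost. Our main result answers it for smooth $K$, up to a constant factor.

\begin{thm}\label{thm:1}
Suppose that $K$ has $C^2$ boundary. There is a constant $C_K$ such that for every nonempty compact $A\subset\R^d$ and every $r>0$,
\[
	\sum_{(s,t)\in\mathcal B_r(A,K)} t^{\frac{d+1}{2}}\,(t-s)^{\frac{d-1}{2}} \ \le\ C_K\,|A_{r,K}\setminus A|.
\]
\end{thm}

For finite $A$ and $K=B_2^d$, the terms of degree zero give the classical bound on the sum of $d$-th powers of the edge lengths of a minimal spanning tree. We record two consequences in higher degrees. Here $\beta$ is the sum of all Betti numbers.

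\begin{cor*}
\emph{(i)} If $K$ has $C^2$ boundary and $0<\e\le1$, then at most
\[
	2^dC_K\,\e^{-\frac{d-1}{2}}\,\frac{|A_{r,K}|}{r^d}
\]
bars meet $(r,2r)$ in an interval of length at least $\e r$. In particular, this bounds the rank of $H_*(A_{r,K})\to H_*(A_{(1+\e)r,K})$.

\emph{(ii)} With a universal constant $C$, Euclidean parallel sets satisfy
\[
	\Big(\int_0^r\rho^3\beta(A_\rho)^2\,\dd\rho\Big)^{1/2}\le C|A_r| \quad\text{in }\R^2,
	\qquad
	\int_0^r\rho^2\beta(A_\rho)\,\dd\rho\le C|A_r| \quad\text{in }\R^3 .
\]
\end{cor*}

Parallel sets are sublevel sets of a Lipschitz function. For such functions Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM10} showed that there are $O(\e^{-d})$ bars longer than $\e$, so that the lengths are summable in every power greater than $d$. For functions with two bounded derivatives the count is $O(\e^{-d/2})$, by Buhovsky et al.\ \cite{BPPPSS}. Edelsbrunner, Kahle and Kanazawa \cite{EKK24} proved that for an $n$-point set the rank of $H_k(A_1)\to H_k(A_{1+\e})$ is $O(\e^{-dk}n)$. Part (i) gives $O(\e^{-(d-1)/2}n)$ in every degree.

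The closest earlier result is due to Guillaume \cite{G26}. He bounded $\int_{r_0}^\infty\beta_1(A_\rho)\,\dd\rho$, for $r_0>0$ and planar $A$, with explicit constants. This amounts to summing the first powers of the lengths, while Theorem \ref{thm:1} sums their square roots. The number $(d-1)/2$ also occurs in the theorem of Fu \cite{F85} that the critical values of a Euclidean distance function have zero $(d-1)/2$-dimensional Hausdorff measure, refined in the plane by Rataj and Zaj\'\i\v cek \cite{RZ20}. Those results restrict the radii at which the topology can change, but not the number of holes that appear at such radii.

Theorem \ref{thm:1} has a converse.

\begin{thm}\label{thm:2}
\emph{(a)} For every $K$, smooth or not, there are $c,C>0$ with the following property. Let $\e_1\ge\e_2\ge\ldots>0$ be a finite or infinite sequence with $\sum\e_i^{(d-1)/2}\le c$. Then there is a compact set $A\subset CB_2^d$ such that, for every index $m$, at least $m$ bars of degree $d-1$ contain $(1-\e_m,1)$. If $K$ is a polytope, the condition $\sum\e_i^{d-1}\le c$ suffices.

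\emph{(b)} Let $K=B_2^d$, $1\le k\le d-1$, and let $m\ge d$ be an integer. There is a finite set $A\subset[-1,1]^d$ for which at least $m^{d-1}$ bars of degree $k$ contain a common subinterval of $[1,2]$ of length $1/(12m^2)$.
\end{thm}

By (a), the sum of $t^{d-p}(t-s)^p$ over $\mathcal B_1(A,K)$ can be infinite whenever $0<p<(d-1)/2$, and for polytopes whenever $0<p<d-1$. So the power in Theorem \ref{thm:1} is optimal, and some smoothness is needed. The choice $\e_i=c'/i$ shows that for $d\ge4$ the Betti numbers of $A_\rho$ need not be integrable near $\rho=1$, in contrast with part (ii) of the Corollary. By (b), for the ball the power is optimal in each positive degree separately. We do not know whether the power $d-1$ works for all convex bodies, and we make no attempt to optimize $C_K$.

The proof of Theorem \ref{thm:1} has two main parts. The first is a summability estimate at the critical power $n/2$ for semiconvex functions of $n$ variables. We obtain it by rounding the values of the function at random. (For smooth functions on surfaces, estimates of this kind go back to \cite{PS07,PPS19}.) The second is the observation that, away from a set of codimension two, an exponential of the distance function is convex up to a quadratic form of rank $d-1$. We combine these with three known tools: the subadditivity of bar counts from \cite{BPPPSS}, regularization by infimal convolution as in \cite{LL86}, and the standard argument that bounds the singular sets of a convex function, see \cite{AAC92}.

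\section{Proofs}

Let $f$ be a continuous function on a compact polyhedron, or a continuous function on $\R^n$ tending to $+\infty$ at infinity. The homology of the sets $\{f\le\rho\}$ has a well-defined multiset of bars, and the sets $\{f<\rho\}$ give the same one \cite{CSGO16}. Let $N(f,\e)$ be the number of bars of $f$ of length greater than $\e$, in all degrees, infinite bars included. We use three standard facts.

\begin{itemize}
\item[(P1)] If $\|f-g\|_\infty\le\eta$, then $N(f,\e+2\eta)\le N(g,\e)$ for all $\e\ge0$. This follows from the stability theorem \cite{CSGO16}.
\item[(P2)] On a compact polyhedron, if $\psi$ is continuous and nondecreasing, the bars of $\psi\circ f$ are obtained by applying $\psi$ to the finite endpoints of the bars of $f$ and discarding empty intervals.
\item[(P3)] On a sphere, the finite bars of $-f$ are the intervals $(-t,-s)$, where $(s,t)$ runs over the finite bars of $f$. This is Alexander duality. See \cite{CEH09} for piecewise linear $f$; the general case follows by stability.
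\end{itemize}

Recall also that if $g$ is linear on each simplex of a complex, then $\{g\le\rho\}$ deformation retracts onto the subcomplex spanned by the vertices it contains, and so does $\{g<\rho\}$.

We prepare the proof of Theorem \ref{thm:1} with three lemmas. The first is essentially from \cite{BPPPSS}.

\begin{lem}\label{lem:glue}
Let a finite simplicial complex $X$ be covered by finitely many subcomplexes $X_i$, with no point in more than $M$ of them. Put $X_I=\bigcap_{i\in I}X_i$. For every continuous $f\colon X\to\R$ and $\e>0$,
\[
	N(f,(M+1)\e)\le\sum_{I\ne\emptyset}N(f|_{X_I},\e).
\]
\end{lem}

\begin{proof}
By (P1) it is enough to prove this with $M$ in place of $M+1$ for functions that are linear on the simplices of a subdivision. Then all the persistence modules involved have finitely many bars.

The number of bars of such a module $V$ is its least number of generators, and it does not increase on passing to submodules or quotients. Let $T^\e V\subset V$ be the image of the shift by $\e$. The number $N(V,\e)$ of bars of $V$ longer than $\e$ is the number of bars of $T^\e V$. Hence it does not increase on passing to submodules or quotients either.

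Let $U\subset V$ be a submodule. Lifting generators of $T^\e(V/U)$, we find a submodule $V'$ with at most $N(V/U,\e)$ generators such that $T^\e V\subset V'+U$. Then $T^{\e+\e'}V\subset V'+T^{\e'}U$, so
\begin{equation}\label{eq:sub}
	N(V,\e+\e')\le N(V/U,\e)+N(U,\e').
\end{equation}
The Mayer--Vietoris spectral sequence of the cover is natural with respect to inclusions of sublevel sets. It gives a filtration of the homology module of $f$ with $M$ successive quotients, of which the $j$-th is a subquotient of the direct sum of the modules of $f|_{X_I}$ with $\#I=j$. Now apply \eqref{eq:sub} $M-1$ times.
\end{proof}

In the next two lemmas, $C$ denotes constants that depend only on $n\ge1$.

\begin{lem}\label{lem:round}
Let $f\colon\R^n\to\R$ have a $4$-Lipschitz gradient, and suppose that $f$ and $|\nabla f|$ tend to $+\infty$ at infinity. Then for every $h>0$,
\[
	N(f,Ch^2)\le\frac{C}{h^{n+1}}\int_{\{|\nabla f|\le Ch\}}|\nabla f(x)|\,\dd x .
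\]
\end{lem}

\begin{proof}
Take the standard triangulation of $\R^n$ with vertex set $h\Z^n$, in which each cube is cut into $n!$ simplices. Let $\bar f(x)$ be the average of $f$ over $x+[-h/2,h/2]^n$, so that $|\bar f-f|\le Ch^2$. Choose a single number $\theta$ uniformly at random in $[0,1]$, set
\[
	g(v)=h^2\big\lfloor h^{-2}\bar f(v)+\theta\big\rfloor,\qquad v\in h\Z^n,
\]
and extend $g$ linearly to the simplices. On an $n$-simplex with vertex $v$, the difference between $g$ and the first order Taylor polynomial of $f$ at $v$ is affine, and is at most $Ch^2$ in absolute value at the vertices. So on this simplex
\begin{equation}\label{eq:approx}
	|g-f|\le Ch^2,\qquad |\nabla g-\nabla f(v)|\le C_0h,
\end{equation}
where $C_0$ depends only on $n$. By (P1) it suffices to bound the expected number of all bars of $g$.

Fix a linear function $\xi$ that is injective on $h\Z^n$. Order the vertices by the value of $g$, breaking ties by $\xi$. Add them one at a time, each time taking the subcomplex spanned by the vertices added so far. Up to homotopy, this sequence refines the sublevel filtration of $g$. Adding $v$ attaches a cone over the \emph{lower link} of $v$, the part of the link spanned by earlier vertices. At most $C$ bars are born at this step, and none if the lower link is contractible.

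We claim that the lower link is contractible in each of two cases:
\begin{itemize}
\item[(1)] $|\nabla f(v)|>C_0h$;
\item[(2)] $g(w)=g(v)$ for all neighbours $w$ of $v$.
\end{itemize}
Put $G=g+\eta\xi$. For small $\eta>0$ the earlier neighbours of $v$ are exactly those with $G(w)<G(v)$. Moreover, there is a vector $u$ with $\scal{\nabla G}{u}>0$ on all $n$-simplices containing $v$. In case (1) take $u=\nabla f(v)$ and use \eqref{eq:approx}. In case (2) take $u=\nabla\xi$. Extend $x\mapsto G(v+x)-G(v)$ from a neighbourhood of $0$ to a positively homogeneous function $\hat G$ on $\R^n$. Along every line in direction $u$ it increases with slope bounded away from zero. So $\{\hat G<0\}$ is the region below the graph of a continuous function on $u^\perp$, and is contractible. This set is homeomorphic to the product of $(0,\infty)$ with the part of the link where $G<G(v)$, and that part deformation retracts onto the lower link. The claim follows.

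For neighbouring vertices $v$ and $w$ we have
\[
	\mathbb P\big(g(v)\ne g(w)\big)\le\frac{|\bar f(v)-\bar f(w)|}{h^2}\le\frac{C}{h^{n+1}}\int_{v+2\sqrt n\,hB_2^n}|\nabla f(x)|\,\dd x .
\]
Thus the expected number of bars of $g$ is at most $C$ times the sum of the right hand sides over the vertices with $|\nabla f(v)|\le C_0h$. The corresponding balls have bounded overlap and lie in $\{|\nabla f|\le Ch\}$.
\end{proof}

\begin{lem}\label{lem:rank}
Let $S\subset\R^d$ be a convex polytope, of any dimension, with diameter at most $L$. Let $P$ be an orthogonal projection of rank $n$ and let $\Lambda>0$. Suppose that $F\colon S\to\R$ is continuous and $F(x)+\Lambda|Px|^2$ is convex. Then $N(F,\e)=1$ for $\e\ge\Lambda L^2$, and
\[
	\int_0^\infty\big(N(F,\e)-1\big)\,\e^{\frac n2-1}\,\dd\e\le C\Lambda^{\frac n2}L^n .
\]
\end{lem}

\begin{proof}
After translating and rescaling, we may assume that $0\in S$ and $\Lambda=L=1$. Then $F$ is within $1/2$ of a convex function, which has just one bar. Since $F$ has an infinite bar, the first assertion follows from (P1).

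Identify the range of $P$ with $\R^n$ and put
\[
	\Phi(x,w)=F(x)+2|Px-w|^2,\qquad f(w)=\min_{x\in S}\Phi(x,w).
\]
The function $\Phi$ is convex in each variable separately. So the open subset $\{\Phi<\rho\}$ of $S\times\R^n$ projects onto $\{F<\rho\}$ and onto $\{f<\rho\}$ with nonempty convex fibres. Each projection has a continuous section, by a partition of unity. Contracting the fibres linearly to this section shows that the projection is a homotopy equivalence. The projections commute with inclusions, and therefore $f$ and $F$ have the same bars.

The function $f(w)-2|w|^2$ is a minimum of affine functions, so it is concave. The function $f(w)+2|w|^2$ is convex, because
\[
	\Phi(x,w)+2|w|^2=\big(F(x)+|Px|^2\big)+|Px-2w|^2
\]
is jointly convex. Hence $f$ has a $4$-Lipschitz gradient. If $x$ attains the minimum, then $\nabla f(w)=4(w-Px)$, so $|\nabla f(w)|\ge4(|w|-1)$. Clearly $f\to\infty$ at infinity. Substituting $\e=Ch^2$ and using Lemma \ref{lem:round} and Fubini's theorem, we get
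\[
	\int_0^1N(f,\e)\,\e^{\frac n2-1}\,\dd\e
	\le C\int_0^1\frac1{h^2}\int_{\{|\nabla f|\le Ch\}}|\nabla f(w)|\,\dd w\,\dd h
	\le C\,\big|\{|\nabla f|\le C\}\big|\le C. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
In this proof constants depend only on $K$ (and so on $d$). Let $\|\cdot\|_K$ be the gauge of $K$, and put
\[
	\varphi_a(x)=\|x-a\|_K,\qquad D(x)=\min_{a\in A}\varphi_a(x).
\]
Then $A_{\rho,K}=\{D\le\rho\}$. The main task is to prove that
\begin{equation}\label{eq:scale}
	\sum_{J\text{ a bar of }D}\big|J\cap(1,4)\big|^{\frac{d-1}{2}}\le C\,\big|\{\tfrac12<D<1\}\big| .
\end{equation}

The gauge is homogeneous and is $C^2$ away from the origin. So there are $\kappa,R>0$ such that $D$ is $R$-Lipschitz and
\[
	4\kappa\le|\nabla\varphi_a|\le R,\qquad \|\nabla^2\varphi_a\|\le R\qquad\text{on }\{\varphi_a\ge\tfrac12\}.
\]
Take a grid of closed cubes of side $L_0$, where $R\sqrt d\,L_0\le\frac12\min(1,\kappa)$. One more smallness condition on $L_0$ is imposed in Step 2. Call a grid cube \emph{initial} if it meets $\{1\le D\le4\}$. Let $m\ge1$ be the number of initial cubes and $X$ their union. On $X$ we have $D\ge\frac12$, so the bounds above hold there for all $a\in A$.

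Suppose that $1\le D(x)=\varphi_a(x)\le4$. By the triangle inequality, the point $x'\in[a,x]$ with $\varphi_a(x')=\frac34$ has $D(x')=\frac34$. The open ball of radius $1/(4R)$ around $x'$ lies in $\{\frac12<D<1\}$, and $|x-x'|\le C$. Choose one such ball for each initial cube. These balls have bounded overlap, so
\begin{equation}\label{eq:m}
	m\le C\,\big|\{\tfrac12<D<1\}\big| .
\end{equation}

Below, a cube means a closed dyadic subcube of an initial cube. For a cube $Q$ let
\[
	\Gamma_Q=\{\nabla\varphi_a(x):\ x\in Q,\ a\in A,\ \varphi_a(x)=D(x)\}.
\]
Call $Q$ \emph{good} if $\Gamma_Q$ lies within distance $\kappa$ of some affine line, and \emph{bad} otherwise. Subcubes of good cubes are good.

\medskip
\noindent\emph{Step 1. There is a constant $\lambda$ such that $F=e^{-\lambda D}$ has the following properties. On every cube, $F+\lambda^2|x|^2$ is convex. On every good cube $Q$, the function $F+\lambda^2|P_Qx|^2$ is convex for some orthogonal projection $P_Q$ of rank $d-1$.}

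Let $Q$ be good, with line $\ell$. There is a unit vector $u$ such that $|\scal pu|\ge\kappa$ for all $p\in\Gamma_Q$. Indeed, if $\ell$ is at distance at least $2\kappa$ from the origin, let $u$ point to the nearest point of $\ell$. Otherwise let $u$ be parallel to $\ell$. Then the component of $p$ orthogonal to $u$ has length at most $3\kappa$, while $|p|\ge4\kappa$. Let $P_Q$ be the projection onto $u^\perp$.

Let $A_Q$ be the set of $a\in A$ such that $\varphi_a=D$ at some point of $Q$. Take $a\in A_Q$, any $x\in Q$, and $p=\nabla\varphi_a(x)$. By the choice of $L_0$ we have $|\scal pu|\ge\kappa/2$. For $v\in\R^d$ this gives $\frac\kappa2|\scal vu|\le|\scal pv|+R|P_Qv|$. Consequently
\[
	|v|^2\le C_1\big(\scal pv^2+|P_Qv|^2\big),
\]
where $C_1\ge1$ depends only on $\kappa$ and $R$. With $\lambda=RC_1$ we obtain
\[
	\scal{\nabla^2(e^{-\lambda\varphi_a})(x)\,v}{v}\ \ge\ \lambda e^{-\lambda\varphi_a(x)}\big(\lambda\scal pv^2-R|v|^2\big)\ \ge\ -\lambda^2|P_Qv|^2 .
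\]
On an arbitrary cube the first inequality still holds, and it gives the lower bound $-\lambda^2|v|^2$. Since $F=\sup_{a\in A_Q}e^{-\lambda\varphi_a}$ on $Q$, both assertions follow.

\medskip
\noindent\emph{Step 2. There are at most $CmL^{2-d}$ bad cubes of side $L$.}

We work inside one initial cube. If $x,x'$ lie in it, $\varphi_a(x)=D(x)$ and $p=\nabla\varphi_a(x)$, then
$D(x')\le\varphi_a(x')\le D(x)+\scal{p}{x'-x}+\frac R2|x-x'|^2$.
Let $p'$ be associated with $x'$ in the same way. Adding the two inequalities gives
\begin{equation}\label{eq:mono}
	\scal{p-p'}{x-x'}\le R|x-x'|^2 .
\end{equation}

For each bad cube $Q$ of side $L$ choose $p_0,p_1,p_2\in\Gamma_Q$ such that $|p_1-p_0|>\kappa$ and $p_2$ is at distance greater than $\kappa$ from the line through $p_0$ and $p_1$. Let $x_0,x_1,x_2\in Q$ be points at which these gradients occur. Divide $RB_2^d$ into finitely many pieces of diameter at most $\eta$, a constant chosen below. The \emph{type} of $Q$ is the triple of pieces containing $p_0,p_1,p_2$. It suffices to count the cubes of one type.

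Let $q_0,q_1,q_2$ be the vectors chosen for one cube of this type, and let $\Pi$ be the orthogonal projection onto the span of $q_1-q_0$ and $q_2-q_0$. For all $v\in\R^d$,
\[
	|\Pi v|\le C_2\max_{i,j}\scal{q_i-q_j}{v},
\]
where $C_2$ depends only on $\kappa$ and $R$. Now let $Q\ne Q'$ be of this type, and let $v$ be the centre of $Q$ minus the centre of $Q'$. Then $|v|\ge L$ and $|x_i-x_j'-v|\le\sqrt d\,L$. Since also $|x_i-x_j'|\le\sqrt d\,L_0$, we have $|x_i-x_j'|^2\le2dL_0|v|$. By \eqref{eq:mono}, for all $i,j$,
\[
	\scal{q_i-q_j}{v}\le2\eta|v|+\scal{p_i-p_j'}{v}\le(2\eta+2dRL_0)|v|+2R\sqrt d\,L .
\]
Fix $\eta$ and $L_0$ so small that $C_2(2\eta+2dRL_0)\le\frac12$. Then $|\Pi v|\le\frac12|v|+CL$, and hence
\[
	|v|\le2|v-\Pi v|+CL .
\]
Project the centres of the cubes of our type orthogonally to the $(d-2)$-dimensional space $\ker\Pi$. By the last inequality, a set of diameter at most $L$ receives at most $C$ of them. The projection of the initial cube is covered by $CL^{2-d}$ such sets, which proves the claim.

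\medskip
\noindent\emph{Step 3. We have}
\begin{equation}\label{eq:X}
	\int_0^1N(F|_X,\e)\,\e^{\frac{d-3}{2}}\,\dd\e\le Cm .
\end{equation}

Let $\mathcal G$ be the family of maximal good cubes, and let $L_Q$ denote the side of $Q$. A member of $\mathcal G$ is initial or has a bad parent. By Step 2, at most $CmL^{2-d}$ members have side $L$. Summing over $L=2^{-j}L_0$ gives
\begin{equation}\label{eq:sides}
	\sum_{Q\in\mathcal G}L_Q^{d-1}\le Cm .
\end{equation}
For $0<\e<1$ let $L_\e$ be the largest of the numbers $L=2^{-j}L_0$, $j\ge0$, with $\lambda^2dL^2\le\e$. Then $L_\e\ge\sqrt\e/C$. Let $\mathcal Q_\e$ consist of the members of $\mathcal G$ of side at least $L_\e$ and the bad cubes of side $L_\e$. These cubes cover $X$ and have disjoint interiors, and
\[
	\#\mathcal Q_\e\le Cm\,\e^{-\frac{d-2}{2}}\log(2/\e).
\]

No point lies in more than $2^d$ cubes of $\mathcal Q_\e$. A nonempty intersection of such cubes is a face of a smallest one among them, where a cube counts as a face of itself. Each cube meets at most $3^d$ members of $\mathcal Q_\e$ that are at least as large as itself. So Lemma \ref{lem:glue} gives
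\begin{align*}
	N\big(F|_X,(2^d+1)\e\big)&\le C\sum_{Q\in\mathcal Q_\e}\ \sum_{S\text{ a face of }Q}N(F|_S,\e)\\
	&\le C\,\#\mathcal Q_\e+C\sum_{Q\in\mathcal G}\ \sum_{S\text{ a face of }Q}\big(N(F|_S,\e)-1\big).
\end{align*}
In the second line we used that $N(F|_S,\e)=1$ on the faces of cubes of side $L_\e$, by Step 1 and the first assertion of Lemma \ref{lem:rank} with $n=d$.

Multiply by $\e^{(d-3)/2}$ and integrate over $(0,1)$. The first term contributes at most $Cm\int_0^1\e^{-1/2}\log(2/\e)\,\dd\e\le Cm$. By Step 1 and Lemma \ref{lem:rank} with $n=d-1$, a cube $Q\in\mathcal G$ contributes at most $CL_Q^{d-1}$. Now \eqref{eq:sides} and a linear change of variable give \eqref{eq:X}.

\medskip
\noindent\emph{Step 4. Proof of \eqref{eq:scale}.}

The function $\tilde D=\min(4,\max(1,D))$ extends continuously to the sphere $\R^d\cup\{\infty\}$. Put $\tilde F=e^{-\lambda\tilde D}$. Let $Y$ be the union of $\{\infty\}$ and the grid cubes that are not initial. Triangulating a large box and coning its boundary to $\infty$ makes $X$ and $Y$ subcomplexes of the sphere.

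The function $\tilde F$ is locally constant on $Y$. So its restrictions to $Y$ and to $X\cap Y$ have $\beta(Y)$ and $\beta(X\cap Y)$ bars, respectively. The set $X\cap Y$ is a union of faces of initial cubes, so $\beta(X\cap Y)\le3^dm$. The Mayer--Vietoris sequence gives $\beta(Y)\le\beta(X\cap Y)+2$. By (P2), truncation does not lengthen the bars of $F|_X$. Hence Lemma \ref{lem:glue} yields
\[
	N(\tilde F,3\e)\le N(F|_X,\e)+Cm .
\]
The finite bars of $\tilde F$ are shorter than $1$, so by \eqref{eq:X}
\[
	\sum_{J\text{ a finite bar of }\tilde F}|J|^{\frac{d-1}{2}}\le\frac{d-1}{2}\int_0^1N(\tilde F,\e)\,\e^{\frac{d-3}{2}}\,\dd\e\le Cm .
\]
By (P2) and (P3), these bars are the intervals $(e^{-\lambda t},e^{-\lambda s})$, where $(s,t)\subset(1,4)$ runs over the finite bars of $\tilde D$. So the same estimate holds for $\tilde D$, with another constant.

The set $\{\tilde D\le\rho\}$ is empty for $\rho<1$, equals $\{D\le\rho\}$ for $1\le\rho<4$, and is the whole sphere for $\rho\ge4$. Thus the finite bars of $\tilde D$ are the nonempty intersections of $(1,4)$ with the finite bars of $D$. Since $\R^d$ is contractible, $D$ has exactly one infinite bar, which contributes at most $3^{(d-1)/2}\le Cm$. Together with \eqref{eq:m} this proves \eqref{eq:scale}.

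\medskip
\noindent\emph{Step 5. Summation over scales.}

Applying \eqref{eq:scale} to the set $\rho^{-1}A$, we get for every $\rho>0$
\[
	\sum_{J\text{ a bar of }D}\rho^{\frac{d+1}{2}}\big|J\cap(\rho,4\rho)\big|^{\frac{d-1}{2}}\le C\,\big|\{\rho/2<D<\rho\}\big| .
\]
Add these inequalities for $\rho=2^{-j-2}r$, $j\ge0$. The sets on the right are disjoint subsets of $A_{r,K}\setminus A$. Each $(s,t)\in\mathcal B_r(A,K)$ satisfies $2\rho<t\le4\rho$ for one of these values of $\rho$. For that value, $\rho\ge t/4$ and $|(s,t)\cap(\rho,4\rho)|\ge(t-s)/2$. The theorem follows.
\end{proof}

\begin{proof}[Proof of the Corollary]
Each bar counted in (i) contributes at least $r^d\e^{(d-1)/2}$ to the sum over $\mathcal B_{2r}(A,K)$. Moreover $|A_{2r,K}|\le2^d|A_{r,K}|$, since $|A_{r,K}|/r^d$ is nonincreasing (see \cite{N21}). This gives (i).

For $d\le3$, almost every $\rho>0$ has a neighbourhood free of critical values of the Euclidean distance function, by \cite{F85}. In such a neighbourhood the inclusions of parallel sets are homotopy equivalences, so $\beta(A_\rho)$ is the number of bars containing $\rho$. The norm of $\rho^{(d+1)/2}\mathbf 1_{(s,t)}(\rho)$ in $L^{2/(d-1)}$ is at most $t^{(d+1)/2}(t-s)^{(d-1)/2}$. So (ii) follows from Theorem \ref{thm:1} and the triangle inequality in $L^2$ and $L^1$.
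\end{proof}

It remains to construct the examples.

\begin{proof}[Proof of Theorem \ref{thm:2}]
(a) Put $K'=-K$, so that $x\in A_{\rho,K}$ exactly when $x+\rho K'$ meets $A$. Let $\alpha=1$ if $K$ is a polytope and $\alpha=2$ otherwise. We prove the assertion under the assumption $\sum\e_i^{(d-1)/\alpha}\le c$. This covers both claims, as we may take $c<1$.

There are a unit vector $u$ and a point $y_+\in K'$ such that
\begin{equation}\label{eq:cap}
	|y-y_+|^\alpha\le C\scal{y_+-y}{u}\qquad\text{for all }y\in K' .
\end{equation}
For $\alpha=2$, take a point $y_+$ of $K'$ farthest from the origin and $u=y_+/|y_+|$. For a polytope, take a vertex and a direction that exposes it. Let $y_-$ minimize $\scal{\cdot}{u}$ on $K'$.

Given points $z_i$ in a fixed unit cube of $u^\perp$, set
\[
	U=\bigcup_i\,(z_i+\operatorname{int}K'),\qquad A=\partial U .
\]
Then $z_i\notin A_{\rho,K}$ for $\rho<1$. Suppose that $0<\e<1$ and $x\in U\setminus A_{1-\e,K}$. The connected set $x+(1-\e)K'$ contains $x$ and misses $\partial U$, so it lies in $U$. From $x+(1-\e)y_-\in U$ we get $\scal xu\ge\e\scal{y_-}{u}$. Also $x+(1-\e)y_+=z_j+y$ for some $j$ and some $y\in K'$. Therefore
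\[
	\scal{y_+-y}{u}=\e\scal{y_+}{u}-\scal xu\le C\e,
\]
and \eqref{eq:cap} gives
\begin{equation}\label{eq:near}
	|x-z_j|=|y-y_++\e y_+|\le C_3\,\e^{1/\alpha},
\end{equation}
where $C_3$ depends only on $K$.

We now choose the points. Round each number $6C_3\e_i^{1/\alpha}$ up to a power of two. If $c$ is small, the $(d-1)$-dimensional cubes with these sides have total volume at most $1$. So they can be placed one after another as dyadic subcubes of the unit cube, with disjoint interiors. Let $z_i$ be their centres.

Fix $m$ and put $\omega=C_3\e_m^{1/\alpha}$. For $i\le m$ and all $j\ne i$ we have $|z_i-z_j|\ge3\omega$. Let $\Sigma_i\subset\R^d$ be the sphere of radius $3\omega/2$ around $z_i$. It lies in $U$ if $c$ is small, and its points are at distance greater than $\omega$ from every $z_j$. By \eqref{eq:near}, $\Sigma_i\subset A_{1-\e_m,K}$. The classes of $\Sigma_1,\ldots,\Sigma_m$ are linearly independent in $H_{d-1}(\R^d\setminus\{z_1,\ldots,z_m\})$. Hence they are independent in $H_{d-1}(A_{\rho,K})$ for all $1-\e_m\le\rho<1$, and at least $m$ bars of degree $d-1$ contain $(1-\e_m,1)$.

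\medskip
(b) Let $A=\{0,\frac1m,\ldots,1\}^{d-1}\times\{-1,1\}$. This is the vertex set of a subdivision of $[0,1]^{d-1}\times[-1,1]$ into boxes. Let $X_\rho$ be the union of its cells of circumradius at most $\rho$.

Cover both $A_\rho$ and $X_\rho$ by their intersections with the Voronoi regions of $A$. In either cover, the pieces indexed by $I\subset A$ have a common point exactly when $I$ lies in a cell of circumradius at most $\rho$. Their intersection is then star-shaped about the centre of the smallest cell containing $I$. By the nerve theorem, $A_\rho$ and $X_\rho$ have the same homology, compatibly with inclusions.

Put $r_j=(1+j/(4m^2))^{1/2}$, and let $W$ be the $(k-1)$-skeleton of the grid in $[0,1]^{d-1}$. For $r_{k-1}\le\rho<r_k$ we have
\[
	X_\rho=\big([0,1]^{d-1}\times\{-1,1\}\big)\cup\big(W\times[-1,1]\big).
\]
This set is homotopy equivalent to the suspension of $W$, so $H_k(X_\rho)\cong\tilde H_{k-1}(W)$. At least $m^{d-1}$ of the $k$-cells of the grid are parallel to the first $k$ coordinate axes. They form disjoint $k$-dimensional cubes, so their boundaries are linearly independent in $\tilde H_{k-1}(W)$. Thus at least $m^{d-1}$ bars of degree $k$ contain $(r_{k-1},r_k)$. Finally $1\le r_{k-1}<r_k\le\frac32$, so $r_k-r_{k-1}\ge1/(12m^2)$.
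\end{proof}

\end{document}
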